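# IRLS for Sparse Recovery from Random Measurements: The Exact Phase Transition and the Price of a Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iteratively reweighted least squares (IRLS) recovers a sparse vector by solving weighted least squares problems while lowering a smoothing parameter. Aravkin, Burke and He showed that the smoothing rule of Daubechies, DeVore, Fornasier and Güntürk (DDFG) can fail. Their remedy ties the parameter to $c/N$ times the best $K$-term $\ell_1$ error of the iterate. We determine when these algorithms converge globally on random problems. The $m\times N$ matrix has i.i.d. symmetric subgaussian entries with a bounded density, the $k$-sparse signal is fixed in advance, $k\le K<m$, and all dimensions grow proportionally.

Above the Donoho–Tanner threshold there is an explicit critical constant $c_*$, independent of the signal amplitudes, such that the following hold with probability tending to one. For $c<c_*$ the modified algorithm converges from every initialization. If also $K/m$ stays below a constant less than one and the initial smoothing is large enough, the convergence is globally linear with a dimension-free rate. For $c>c_*$ and small initial smoothing, it stalls on an open set of starting points. In contrast, the DDFG rule converges globally everywhere above the threshold.

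For $K=k$, small $c$ and the original weights, we also analyze the dynamics near the solution. Away from the transition we find the asymptotic rate up to an error exponentially small in $1/c$. We also exhibit a range of problems on which the DDFG algorithm converges to the signal from every initialization and the modified algorithm from none.

## I. Introduction

Compressed sensing seeks a $k$-sparse vector $x^*\in\mathbb R^N$ given $y=\Phi x^*$, where $\Phi\in\mathbb R^{m\times N}$ and $m<N$. The standard convex approach is basis pursuit,
$$\min_{x\in\Phi^{-1}(y)}\|x\|_1. \tag{BP}$$
Its behavior on random matrices is known exactly. Let $k/N\to\kappa$ and $m/N\to\delta$, and let $Z$ be standard normal. The probability that BP recovers $x^*$ tends to one or zero according as $\delta$ is above or below the Donoho–Tanner threshold [6], [7], [8]
$$\delta_{DT}(\kappa)=\min_{b\ge0}\ \big\{\kappa(1+b^2)+(1-\kappa)\,\mathbb E(|Z|-b)_+^2\big\}.$$

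IRLS is a widely used method for BP. It works with a smoothed $\ell_1$ norm and reads the smoothing parameter $\epsilon_n$ off its own iterates. It may therefore stall at a positive $\epsilon$, and it need not inherit the threshold of BP.

Let $r_i(x)$ be the $i$th largest of the $|x_j|$, and let $\sigma_K(x)=\sum_{i>K}r_i(x)$. Daubechies, DeVore, Fornasier and Güntürk [2] use the rule
$$\epsilon_{n+1}=\min\{\epsilon_n,\ r_{K+1}(x^{n+1})/N\}. \tag{1.1}$$
Aravkin, Burke and He [1] constructed matrices with the null space property (NSP) on which (1.1) stalls. They proposed
$$\epsilon_{n+1}=\min\{\epsilon_n,\ c\,\sigma_K(x^{n+1})/N\}, \tag{1.2}$$
and proved convergence when $c<1-\gamma$, where $\gamma$ is the NSP constant of order $K$. Kümmerle, Mayrink Verdun and Stöger [3] used (1.2) with $c=1$ and Huber weights. For $\gamma<1/2$ they proved a global linear rate, which for Gaussian matrices gives $O(N\sqrt{(\log N)/m})$ iterations per digit. Dimension-dependent global rates have since been obtained for robust regression [4] and nuclear norm minimization [5].

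The NSP concerns all sparse vectors at once, and these results do not locate the point where IRLS stops working on a given signal. The random experiments in [1] succeed even at $K=N/2$, where the NSP cannot hold, and they show no visible difference between the two rules. This leaves three questions: where is the phase transition of IRLS, does the remedy move it, and what determines the observed rate?

We address them for the random model of Assumption 3.1, with $k\le K<m$ and $K/N\to\nu$. Each statement holds with probability tending to one.

1. For $\delta>\delta_{DT}$, rule (1.2) converges from every initialization if $c<c_*$, and fails to do so if $c>c_*$. The constant $c_*=c_*(\kappa,\nu,\delta)$ is explicit. This covers the weights of both [1] and [3] (Theorems 3.6 and 4.1).
2. If $c<c_*$, $\nu<\delta$ and $\epsilon_0$ is large enough, the number of iterations per digit is bounded independently of $N$ and of the signal (Theorem 3.6).
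3. Rule (1.1) converges globally for all $\delta>\delta_{DT}$, and so does rule (1.2) with $K=m-1$ and $c\le1$. If $\nu<\delta_{DT}$, no fixed $c>0$ achieves this (Lemma 2.2 with the same theorems).
4. Take $K=k$, the weights of [1], and $c$ small. An explicit number $\lambda(c)$ gives the asymptotic rate up to an exponentially small error when $(1+c)\lambda(c)<1$. When $\kappa+\delta<1$ and $c$ exceeds $c_*$ by a fixed factor, no initialization leads to $x^*$ (Theorem 5.4).

Several ingredients come from earlier work. Our scalar equations are a form of those for high-dimensional M-estimators [10], [11], [12]. The closest result is that of Donoho and Montanari [13], who showed that outliers at infinity are least favorable for the variance of Huber's estimator. Lemma 3.4 is an analogous statement for the entire law of the error off the support. Its existence part follows the variational approach of Bellec and Koriyama [14]. Lemma 3.2 is a localization argument in the style of [12], [15], [16], arranged so that the universality theorem of Oymak and Tropp [8] applies. The descent estimate in Theorem 3.6 follows [3]. The potential in Lemma 5.1 is a smoothed relative of the logarithmic potentials used for Physarum dynamics [17].

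The statistical results just cited describe the minimizer of one fixed objective. Precise asymptotics for reweighting algorithms appear in [9], for finitely many steps with fresh measurements at each step. Here one matrix is used for infinitely many steps, the objective changes with the iterates, and the initialization may depend on the matrix.

Section II defines the algorithms and $c_*$. Sections III and IV prove convergence and failure. Section V studies the dynamics near $x^*$, and Section VI evaluates the formulas.

## II. The IRLS Algorithms and the Critical Constant

Let $\rho$ be one of the functions
$$\rho(t)=\sqrt{1+t^2}\qquad\text{or}\qquad \rho(t)=\begin{cases}(1+t^2)/2,&|t|\le1,\\ |t|,&|t|>1.\end{cases}$$
The first is used in [1], [2] and the second in [3]. Both are convex and satisfy $|t|\le\rho(t)\le|t|+1$, $|\rho'|\le1$ and $\rho''\le1$, with $\rho''\ge1/3$ on $(-1,1)$. Set $J(x,\epsilon)=\epsilon\sum_i\rho(x_i/\epsilon)$ and $J(x,0)=\|x\|_1$. This function is nondecreasing in $\epsilon$.

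> **Algorithm 1.** Given $x^0\in\mathbb R^N$ and $\epsilon_0>0$, repeat for $n=0,1,\dots$
>
> 1. Set $w_i^n=((x_i^n)^2+\epsilon_n^2)^{-1/2}$ for the first $\rho$, or $w_i^n=1/\max\{|x_i^n|,\epsilon_n\}$ for the second.
> 2. Set $x^{n+1}=\operatorname{argmin}\{\sum_iw_i^nx_i^2: x\in\Phi^{-1}(y)\}$.
> 3. Compute $\epsilon_{n+1}$ by (1.2), and stop if it is zero.

*DDFG-IRLS* is the same algorithm with rule (1.1). We also allow $\epsilon_0=\infty$ with arbitrary positive weights in the first step, as in [3]. A *run* is the sequence generated from one initialization. A run that stops is said to converge to its last iterate.

Since $\rho(\sqrt{\cdot})$ is concave,
$$J(x,\epsilon_n)\le J(x^n,\epsilon_n)+\nabla_xJ(x^n,\epsilon_n)^T(x-x^n)+\tfrac12\sum_iw_i^n(x_i-x_i^n)^2. \tag{2.1}$$
Step 2 minimizes the right side over $\Phi^{-1}(y)$. Hence $J(x^{n+1},\epsilon_{n+1})\le J(x^{n+1},\epsilon_n)\le J(x^n,\epsilon_n)$ whenever $x^n$ is feasible.

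We now define the threshold. Fix $0<\kappa<\delta<1$ and put $\delta'=(\delta-\kappa)/(1-\kappa)$. For $a,b>0$ let $H=H_{a,b}$ solve
$$aH+b\rho'(H)=Z,\qquad\text{and put}\qquad P=aH,\quad Q=b\rho'(H).$$
These three variables have the sign of $Z$, and $|H|$ increases with $|Z|$ and decreases in $a$ and in $b$. Therefore $|P|=|Z|-|Q|$ is nondecreasing in $a$ and nonincreasing in $b$, strictly so with positive probability.

As $b$ goes from $0$ to $\infty$, $\mathbb E[PZ]$ falls from $1$ to $0$. So the equation $\mathbb E[PZ]=\delta'$ defines a continuous increasing function $b=b(a)$. Along this curve set
$$\Lambda(a)=\left(\frac{\kappa\,b(a)^2}{(1-\kappa)\,\mathbb E[PQ]}\right)^{1/2}.$$

**Lemma 2.1 (Monotonicity of $\Lambda$).** *Define $b_0$ by $\mathbb P(|Z|>b_0)=\delta'$. The function $\Lambda$ is continuous and strictly increasing from*
$$\lambda(0):=\left(\frac{\kappa\,b_0}{(1-\kappa)\,\mathbb E(|Z|-b_0)_+}\right)^{1/2} \tag{2.2}$$
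*to $\infty$. Moreover, $1-\lambda(0)$ has the sign of $\delta-\delta_{DT}$.*

*Proof.* As $a\downarrow0$, $|P|\to(|Z|-b(0+))_+$. The identity $\mathbb E[|Z|(|Z|-b)_+]=\mathbb P(|Z|>b)$ gives $b(0+)=b_0$, and so $\Lambda(a)\to\lambda(0)$. Since $|Q|\le b|Z|/a$, we have $b(a)\ge(1-\delta')a$. Together with $\mathbb E[PQ]\le1/4$ this shows that $\Lambda(a)\to\infty$.

It remains to see that $\Lambda$ is injective. Take $a_1<a_2$ and write $\pi_j=\mathbb E[P_jQ_j]=\delta'-\mathbb EP_j^2$. Then
$$\mathbb E[P_1Q_2]=\mathbb E[P_2Q_1]=\delta'-\mathbb E[P_1P_2]\ge\tfrac12(\pi_1+\pi_2)\ge\sqrt{\pi_1\pi_2}.$$
Consequently,
$$0<\mathbb E\big[(H_1-H_2)(\rho'(H_1)-\rho'(H_2))\big]\le\Big(\frac{\sqrt{\pi_1}}{a_1}-\frac{\sqrt{\pi_2}}{a_2}\Big)\Big(\frac{\sqrt{\pi_1}}{b_1}-\frac{\sqrt{\pi_2}}{b_2}\Big),$$
so $\Lambda(a_1)\ne\Lambda(a_2)$.

Finally, the minimizer $\bar b$ in the definition of $\delta_{DT}$ satisfies $\kappa\bar b=(1-\kappa)\mathbb E(|Z|-\bar b)_+$. Hence $\delta_{DT}=\kappa+(1-\kappa)\mathbb P(|Z|>\bar b)$. Both $1-\lambda(0)$ and $\delta-\delta_{DT}$ therefore have the sign of $\bar b-b_0$. ∎

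For $\nu\in[\kappa,\delta]$ define $t_\nu\in(0,\infty]$ by $\mathbb P(|Z|\le t_\nu)=(1-\nu)/(1-\kappa)$, and let
$$\Sigma_\nu(a)=(1-\kappa)\,\mathbb E\big[|H_{a,b(a)}|\,\mathbf 1_{|Z|\le t_\nu}\big].$$
This is a decreasing function of $a$. For $\delta>\delta_{DT}$, the **critical constant** is
$$c_*=c_*(\kappa,\nu,\delta)=1/\Sigma_\nu(a_*),\qquad\text{where }\Lambda(a_*)=1. \tag{2.3}$$

The function $\Sigma_\kappa$ decreases from $\infty$ to $0$. For every $\delta\in(\kappa,1)$ and $c>0$ we may therefore define
$$\lambda(c)=\Lambda(a_c),\qquad\text{where }c\,\Sigma_\kappa(a_c)=1. \tag{2.4}$$
Then $\lambda(c)$ increases with $c$ and tends to $\lambda(0)$ as $c\downarrow0$. Also, $\lambda(c)<1$ if and only if $\delta>\delta_{DT}$ and $c<c_*(\kappa,\kappa,\delta)$.

**Lemma 2.2 (The role of $K$).** *(1) If $\nu<\delta_{DT}$ is fixed, then $c_*\to0$ as $\delta\downarrow\delta_{DT}$. (2) If $\nu=\delta>\delta_{DT}$, then $c_*\ge1/(1-\delta)>1$.*

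*Proof.* (1) Fix $a>0$. At $\delta=\delta_{DT}$ we have $\Lambda(a)>1$. By continuity in $\delta$, we get $a_*<a$ and $1/c_*\ge\Sigma_\nu(a)$ for $\delta$ near $\delta_{DT}$. At $\delta=\delta_{DT}$ we have $t_\nu>b_0$, so the bound $|H|\ge(|Z|-b)_+/a$ shows that $\Sigma_\nu(a)\to\infty$ as $a\downarrow0$.

(2) Here $t_\nu=b_0$. If $v=|Z|/b_0<1$, then $|\rho'(H)|\le v$, so $|H|\le v/\sqrt{1-v^2}$. This increasing function has integral $1$ over $(0,1)$, and $v$ has a decreasing density. Thus $\Sigma_\nu\le(1-\kappa)\mathbb P(|Z|\le b_0)=1-\delta$. ∎

## III. Convergence

**Assumption 3.1.** The entries of $\Phi$ are i.i.d. from a fixed symmetric subgaussian law with unit variance and bounded density. The vector $x^*$ is deterministic, with support $T$ of size $k$ and arbitrary nonzero values. We have $k\le K<m$ and $(k,K,m)/N\to(\kappa,\nu,\delta)$ with $0<\kappa<\delta<1$.

We write *whp* for "with probability tending to one as $N\to\infty$". By changing the signs of columns we may assume $x^*\ge0$. In this section and the next, $\langle u,v\rangle=u^Tv/N$ and $\|u\|=\|u\|_2/\sqrt N$.

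For a compact set $\mathcal S\subset\mathbb R^N\setminus\{0\}$ and a standard normal vector $g$, let
$$d(\mathcal S)=\mathbb E\max_{h\in\mathcal S}\big(\langle g,h\rangle/\|h\|\big)_+^2 .$$
We use [8, Theorem I] in the following form. For deterministic compact sets $\mathcal S_N\not\ni0$ and all large $N$, each conclusion has probability at least $1-N^{-3}$.

* If $\limsup d(\mathcal S_N)<\delta$, then $\operatorname{Null}(\Phi)$ misses $\mathcal S_N$.
* If the $\mathcal S_N$ are convex and $\liminf d(\mathcal S_N)>\delta$, then $\operatorname{Null}(\Phi)$ meets $\mathcal S_N$.

The failure probability in [8] is $C_pN^{1-p/4}$ for entries with $p$ moments, and we take $p$ large. That theorem also asks that $d(\mathcal S_N)$ be bounded away from zero. In the first case this is arranged by adjoining the unit sphere of a fixed subspace of small proportional dimension.

For $\xi\in[0,\infty)$ put $f_\xi(t)=\rho(\xi+t)-\rho(\xi)$, and put $f_\infty(t)=t$. We consider two kinds of objectives $f(h)=N^{-1}\sum_i\phi_i(h_i)$. In both, $\phi_i=f_0$ for $i\notin T$.

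* *The objective $f^\xi$.* Here $\phi_i=f_{\xi_i}$ for a deterministic $\xi\ge0$ supported on $T$. When the empirical law of $\xi$ converges weakly on $[0,\infty]$ to the law of a variable $\Xi$, we write $\phi=f_\Xi$.
* *The linear objective with parameter $a$.* Here $\phi_i(t)=t/\Lambda(a)$ for $i\in T$. We let $\phi$ be this function with probability $\kappa$, and $f_0$ otherwise.

The random function $\phi$ is independent of $Z$. Call $(a,b)\in(0,\infty)^2$ *admissible* if the solution $X$ of $aX+b\phi'(X)=Z$ satisfies
$$\mathbb E(aX)^2=\mathbb E[aXZ]=\delta. \tag{3.1}$$
For the linear objective, $(a,b(a))$ is admissible by the definitions of $b(a)$ and $\Lambda(a)$. A *$\zeta$-minimizer* of $f$ is a point of $\operatorname{Null}(\Phi)$ at which $f$ is within $\zeta$ of its infimum over $\operatorname{Null}(\Phi)$.

**Lemma 3.2 (Location of near-minimizers).** *Let Assumption 3.1 hold, let $(a,b)$ be admissible, and let $\hat h_i$ solve $a\hat h_i+b\phi_i'(\hat h_i)=g_i$. Let $\Gamma=\Gamma_N$ be deterministic and 1-Lipschitz for $\|\cdot\|$, with $\Gamma(\hat h)\to\Gamma_*$ in probability. For each $\eta>0$ there is $\zeta>0$ such that, for large $N$ and with probability at least $1-N^{-2}$, $f$ has a minimizer on $\operatorname{Null}(\Phi)$ and every $\zeta$-minimizer satisfies $|\Gamma(h)-\Gamma_*|<\eta$ and $\|h\|\le3\sqrt\delta/a$.*

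*Proof.* Put $s=\sqrt\delta/a$ and $f_*=\mathbb E\phi(X)$, and assume $\eta<s$. By (3.1), $\mathbb E[X\phi'(X)]=0$. Since $\phi(t)\le t\phi'(t)$, strictly when $\phi=f_0$ and $t\ne0$, we get $f_*<0$.

Let $v=(\phi_i'(\hat h_i))_i$. The law of large numbers gives, in probability,
$$\|\hat h\|\to s,\qquad\langle g,\hat h\rangle\to\sqrt\delta\,s,\qquad f(\hat h)\to f_*,\qquad\langle v,\hat h\rangle\to0 .$$
For $0<2\zeta<-f_*$ define two compact sets, neither containing $0$:
$$\begin{aligned}\mathcal C&=\{h: f(h)\le f_*+\zeta,\ \|h\|\le2s\},\\ \mathcal B&=\{h: f(h)\le f_*+2\zeta,\ \|h\|\le3s,\ \max(|\Gamma(h)-\Gamma_*|,\,|\|h\|-s|)\ge\eta\}.\end{aligned}$$

For a small fixed $t>0$, the point $h=\hat h+tg$ lies in $\mathcal C$ whp, and $\langle g,h\rangle/\|h\|\ge(\sqrt\delta s+t)/(s+t)-o(1)$. Hence $\liminf d(\mathcal C)>\delta$.

Next let $h\in\mathcal B$ and $B(h)=f(h)-f(\hat h)-\langle v,h-\hat h\rangle\ge0$. Since $g=a\hat h+bv$,
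$$\sqrt\delta\|h\|-\langle g,h\rangle\ge a\big(\|\hat h\|\|h\|-\langle\hat h,h\rangle\big)+bB(h)-2b\zeta-o(1), \tag{3.2}$$
uniformly on $\mathcal B$. We claim that whp the first two terms on the right sum to at least a constant $\eta_0>0$ that does not depend on $\zeta$.

Whp, all $h\in\mathcal B$ satisfy $\|h-\hat h\|\ge\eta/2$. Write $h=t\hat h+w$ with $w\perp\hat h$. The first term is at least $a\|\hat h\|\|w\|^2/(6s)$, which proves the claim unless $\|w\|$ is below a small constant of our choice. In that case $|t-1|\ge\eta/(4s)$. A fixed positive fraction of the indices lie outside $T$ and have $1/4\le|\hat h_i|\le1/2$. By Markov's inequality, at least half of these have $|w_i|\le\eta/(32s)$, and hence $|h_i-\hat h_i|\ge\eta/(32s)$. Since $\rho''\ge1/3$ on $(-1,1)$, this bounds $B(h)$ from below and proves the claim.

Take $2b\zeta\le\eta_0/2$. Then (3.2) and the uniform integrability of $\|g\|^2$ give $\limsup d(\mathcal B)<\delta$. With the stated probability, $\operatorname{Null}(\Phi)$ therefore meets $\mathcal C$ and misses $\mathcal B$.

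On this event the closed convex set $\operatorname{Null}(\Phi)\cap\{f\le f_*+2\zeta\}$ has a point of norm at most $2s$ and no point of norm $3s$. So it lies in the ball of radius $3s$ and contains a minimizer. It also contains every $\zeta$-minimizer, and it is disjoint from $\mathcal B$. ∎

A minimizer $z$ of the linear objective satisfies
$$-\sum_{i\in T}h_i=\Lambda(a)\sum_{i\notin T}\rho'(z_i)h_i\qquad\text{for all }h\in\operatorname{Null}(\Phi). \tag{3.3}$$

**Lemma 3.3 (Error bounds).** *Let Assumption 3.1 hold.*

1. *Almost surely, $x^*$ is the only vector in $\Phi^{-1}(y)$ with fewer than $m$ nonzero entries.*
2. *If $\nu<\delta$, there is $C_1$ such that whp $\sqrt N\|x-x^*\|_2\le C_1\sigma_K(x)$ for all $x\in\Phi^{-1}(y)$.*
3. *If $\delta>\delta_{DT}$, there is $C_0$ such that whp*
$$\sqrt N\|x-x^*\|_2\le C_0(\|x\|_1-\|x^*\|_1)\qquad\text{for all }x\in\Phi^{-1}(y). \tag{3.4}$$

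*Proof.* (1) Let $|S|<m$. If $T\not\subset S$, then $y$ has a density given $\Phi_S$, so almost surely $y\notin\operatorname{rge}\Phi_S$. If $T\subset S$, use that $\Phi_S$ is almost surely injective.

(2) Whp the operator norm of $\Phi$ is at most $C\sqrt N$. For a Euclidean unit vector $w$, the entries of $\Phi w$ are independent, with densities at most $\sqrt2$ times the density bound of the entries of $\Phi$ [18]. Hence $\mathbb P(\|\Phi w\|_2\le2t\sqrt N)\le(C't)^m$.

Let $K'=\lfloor(K+m)/2\rfloor$. The unit spheres of the spaces $\operatorname{span}(x^*)+\mathbb R^S$, $|S|=K'$, have a joint $(t/C)$-net of size at most $2^N(3C/t)^{K'+1}$. Since $m-K'$ is proportional to $N$, a union bound with a small constant $t$ shows that whp $\|\Phi w\|_2\ge t\sqrt N\|w\|_2$ on all these spaces.

Write a feasible $x$ as $x_S+u$, where $S$ indexes its $K'$ largest entries. Then $\|u\|_2\le\sigma_K(x)/\sqrt{K'-K}$. Also $\Phi(x_S-x^*)=-\Phi u$, so $\|x_S-x^*\|_2\le(C/t)\|u\|_2$.

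(3) Choose $a$ with $\Lambda(a)<1$. By Lemma 3.2, whp there is a $z$ satisfying (3.3). For feasible $x$ this gives
$$\|x\|_1-\|x^*\|_1\ge(1-\Lambda(a))\|x_{T^c}\|_1\ge(1-\Lambda(a))\sigma_k(x).$$
Now apply (2) with $K=k$. ∎

As $\epsilon$ decreases, IRLS passes through the amplitude profiles $x^*/\epsilon$. The next lemma shows that the hardest profile is the one with infinite amplitudes.

**Lemma 3.4 (Infinite amplitudes are least favorable).** *Let $\delta>\delta_{DT}$, and let $\Xi\in[0,\infty]$ satisfy $0<\mathbb P(\Xi\ne0)\le\kappa$. Then $\phi=f_\Xi$ has an admissible pair $(a,b)$ with $a\ge a_*$ and $b\ge b(a_*)$. In particular, $|H_{a,b}|\le|H_{a_*,b(a_*)}|$.*

*Proof.* Let $I$ be a Bernoulli$(\kappa)$ variable such that $\Xi=0$ on $\{I=0\}$ and $(I,\Xi)$ is independent of $Z$. Consider the convex problem
$$\min\big\{\mathbb E\phi(X):\ X\in L^2,\ \ \mathbb E[XZ]\ge\sqrt\delta\,\|X\|_{L^2}\big\}.$$

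*Existence of a minimizer.* Fix $a'<a_*$, and put $b'=b(a')$ and $\lambda=\Lambda(a')<1$. Let $Y=1$ on $\{I=1\}$ and $Y=\lambda\rho'(H_{a',b'})$ on $\{I=0\}$. By (3.1) for the linear objective, $P'=Z-(b'/\lambda)Y$ has norm $\sqrt\delta$. Since $f_\xi(t)\ge t-1$ and $f_0(t)\ge|t|-1$, every feasible $X$ satisfies
$$\mathbb E\phi(X)+1\ge\frac\lambda{b'}\Big(\sqrt\delta\|X\|_{L^2}-\mathbb E[P'X]\Big)+(1-\lambda)\,\mathbb E\big[|X|\mathbf 1_{I=0}\big].$$
Both terms are nonnegative. If $\|X_j\|_{L^2}\to\infty$ in a sublevel set, then $X_j/\|X_j\|_{L^2}$ tends to $P'/\sqrt\delta$ in $L^2$ and to zero in $L^1(\{I=0\})$, which is impossible. So sublevel sets are bounded, and a minimizer $X$ exists.

*Admissibility.* The point $Z$ is strictly feasible. Hence $\phi'(X)=\beta(Z-\sqrt\delta\,U)$ for a multiplier $\beta\ge0$ and a subgradient $U$ of the norm at $X$. If $\beta=0$, then $X=-\Xi$ is independent of $Z$, and feasibility forces $\Xi=0$. So $\beta>0$ and the constraint is active. If $X=0$, then independence gives $\beta\le\|\beta Z-\phi'(0)\|_{L^2}\le\beta\sqrt\delta$, which is false. Thus $a=\sqrt\delta/\|X\|_{L^2}$ and $b=1/\beta$ form an admissible pair.

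*Comparison.* Given $(I,\Xi)$, the variable $Z-aX=b\phi'(X)$ is nondecreasing in $Z$. So $\mathbb E[aXZ\mid I=1]\le1$. By (3.1), $\mathbb E[P_{a,b}Z]\ge\delta'$, that is, $b\le b(a)$.

Let $\chi(a,b)=\kappa b^2+(1-\kappa)\mathbb EQ_{a,b}^2$. This function is nonincreasing in $a$ and strictly increasing in $b$. Since $|\phi'|\le1$ and $\mathbb E(Z-aX)^2=1-\delta$,
$$1-\delta\le\chi(a,b)\le\chi(a,b(a))=1-\delta+\kappa b(a)^2\big(1-\Lambda(a)^{-2}\big).$$
Hence $\Lambda(a)\ge1$ and $a\ge a_*$. Then $\chi(a_*,b)\ge\chi(a,b)\ge1-\delta=\chi(a_*,b(a_*))$, so $b\ge b(a_*)$. ∎

Let $x^\epsilon$ be a minimizer of $J(\cdot,\epsilon)$ on $\Phi^{-1}(y)$. For feasible $x$ put $\xi=x^*/\epsilon$ and $h=(x-x^*)/\epsilon$, so that
$$J(x,\epsilon)-J(x^*,\epsilon)=N\epsilon f^\xi(h).$$
Since $J(x^\epsilon,\epsilon)\le\|x^*\|_1+N\epsilon$, inequality (3.4) implies that
$$\text{for all }\epsilon>0,\text{ every 1-minimizer of }f^\xi\text{ has }\|h\|\le2C_0. \tag{3.5}$$

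For the rest of this section and the next, let $\Gamma(h)=\sigma_{K-k}(h_{T^c})/N$. This function is 1-Lipschitz and satisfies $\sigma_K(x)\le N\epsilon\,\Gamma(h)$. Its limit in Lemma 3.2 is $\Gamma_*=(1-\kappa)\mathbb E[|H_{a,b}|\mathbf 1_{|Z|\le t_\nu}]$.

**Lemma 3.5 (No stalling at any scale).** *Let Assumption 3.1 hold with $\delta>\delta_{DT}$, and let $c<c_*$. There is $\zeta>0$, independent of $N$ and $x^*$, such that whp, for all $\epsilon>0$ and all $x\in\Phi^{-1}(y)$,*
$$J(x,\epsilon)\le J(x^\epsilon,\epsilon)+\zeta N\epsilon\quad\Longrightarrow\quad c\,\sigma_K(x)<N\epsilon .$$

*Proof.* Let $\mathcal E(\xi,\zeta)$ be the event that every $2\zeta$-minimizer of $f^\xi$ with $\|h\|\le2C_0$ has $c\,\Gamma(h)<1$. We claim that for some $\zeta\in(0,1)$ and all large $N$, this event has probability at least $1-N^{-2}$ for every $\xi\ge0$ supported on $T$.

Otherwise there are counterexamples $(N_j,\xi^j,\zeta_j)$ with $N_j\to\infty$ and $\zeta_j\to0$. After passing to a subsequence, the empirical law of $\xi^j$ converges to the law of some $\Xi$.

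If $\Xi$ is not identically zero, Lemma 3.4 gives an admissible pair with $c\,\Gamma_*\le c/c_*<1$. This contradicts Lemma 3.2. If $\Xi=0$, then on the ball $\|h\|\le2C_0$,
$$|f^{\xi^j}(h)-f^0(h)|\le2C_0\|\min(\xi^j,2)\|\to0 .$$
A $2\zeta_j$-minimizer in this ball therefore has $f^0(h)\le o(1)$. Jensen's inequality gives $\Gamma(h)\le\|h\|_1/N\to0$, again a contradiction. This proves the claim.

The map $\xi\mapsto f_\xi(t)/(1+t^2)$ is continuous from $[0,\infty]$ to the bounded functions of $t$ with the supremum norm. Partition $[0,\infty]$ into a fixed number $q$ of intervals, on each of which it varies by at most $\zeta/(2+8C_0^2)$.

As $\epsilon$ varies, each $x_i^*/\epsilon$ moves monotonically. So the assignment of coordinates to intervals takes at most $qN+1$ values. Choose a representative $\xi'=x^*/\epsilon'$ for each value. Whp (3.5) and all the events $\mathcal E(\xi',\zeta)$ hold.

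If $\xi=x^*/\epsilon$ has representative $\xi'$, then $|f^\xi-f^{\xi'}|\le\zeta/2$ on the ball $\|h\|\le2C_0$. By (3.5), every $\zeta$-minimizer of $f^\xi$ lies in this ball and is a $2\zeta$-minimizer of $f^{\xi'}$. The lemma follows. ∎

**Theorem 3.6 (Global convergence).** *Let Assumption 3.1 hold with $\delta>\delta_{DT}$, and let $\rho$ be either smoothing function.*

1. *If $c<c_*$, then whp every run of Algorithm 1 converges to $x^*$. This includes every $c\le1$ when $K=m-1$.*
2. *If $c<c_*$ and $\nu<\delta$, there are $C$ and $\mu<1$, independent of $N$ and $x^*$, such that whp every run with $\epsilon_0\ge c\,\sigma_K(x^1)/N$ (for example $\epsilon_0=\infty$) satisfies*
$$\|x^n-x^*\|_2\le C\mu^{n}\|x^1-x^*\|_2\qquad(n\ge1).$$
3. *Whp every run of DDFG-IRLS converges to $x^*$.*

*Proof.* A run that stops does so at $x^*$, by Lemma 3.3(1). Let $n\ge1$ and $\epsilon=\epsilon_n>0$. For Algorithm 1 we have $c\,\sigma_K(x^n)\ge N\epsilon$, so Lemma 3.5 gives
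$$J(x^n,\epsilon)-J(x^\epsilon,\epsilon)>\zeta N\epsilon. \tag{3.6}$$
For DDFG-IRLS and large $N$, we have $\|x^n-x^*\|_2\ge r_{K+1}(x^n)\ge N\epsilon>2C_0\sqrt N\epsilon$. So (3.5) gives (3.6) with $\zeta=1$.

Put $G_n=J(x^n,\epsilon_n)-\|x^*\|_1$. By (3.4), $\|x^n-x^\epsilon\|_2\le2C_0G_n/\sqrt N$. Evaluate the right side of (2.1) at $x^n+t(x^\epsilon-x^n)$ with $t\ge0$. Convexity, (3.6) and $w_i^n\le1/\epsilon$ give
$$G_{n+1}\le G_n-t\zeta N\epsilon+2t^2C_0^2G_n^2/(N\epsilon).$$
Minimizing over $t$,
$$G_{n+1}\le G_n-\frac{\zeta^2(N\epsilon_n)^3}{8C_0^2\,G_n^2}. \tag{3.7}$$

Since $0\le G_n\le G_1$, an infinite run has $\epsilon_n\to0$. Under either rule, $r_{K+1}(x^n)\to0$ along a subsequence. The iterates are bounded, so a further subsequence converges to a $K$-sparse solution, which is $x^*$. Hence the monotone sequence $G_n$ tends to zero, and (3.4) gives $x^n\to x^*$. With Lemma 2.2(2), this proves (1) and (3).

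In (2), for each $n\ge1$ there is $1\le j\le n$ with $\epsilon_n=\epsilon_j=c\,\sigma_K(x^j)/N$. By Lemma 3.3(2),
$$G_n\le G_j\le\|x^j-x^*\|_1+N\epsilon_j\le(1+C_1/c)N\epsilon_n .$$
Thus (3.7) yields $G_{n+1}\le\mu G_n$ for a constant $\mu<1$. The claim follows from (3.4) and $G_1\le(1+c)\sqrt N\|x^1-x^*\|_2$. ∎

## IV. Failure of Algorithm 1

We now show that both thresholds in Theorem 3.6 are sharp.

**Theorem 4.1 (Failure of global convergence).** *Let Assumption 3.1 hold, and let $\rho$ be either smoothing function.*

1. *Let $\delta>\delta_{DT}$ and $c>c_*$. There is $M$, independent of $N$ and $x^*$, such that whp the following holds. For every $\epsilon_0\le\min_{i\in T}|x_i^*|/M$ there is a nonempty open set of starting points $x^0$ for which Algorithm 1 has*
$$\epsilon_n=\epsilon_0\quad\text{and}\quad\|x^n-x^*\|_1>N\epsilon_0/c\qquad\text{for all }n\ge1.$$
2. *If $\delta<\delta_{DT}$, then whp both algorithms have runs that do not converge to $x^*$.*

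With the choice $\epsilon_0=1$ made in [1], part (1) applies to every signal whose nonzero entries are at least $M$ in magnitude.

*Proof.* (1) Choose $\eta>0$ with $c\,(\Sigma_\nu(a_*)-2\eta)>1$. Apply Lemma 3.2 to the linear objective $f$ with parameter $a_*$, obtaining some $\zeta\le1$.

Put $\xi=x^*/\epsilon_0$. If $M$ is large, then $|f^\xi-f|\le\zeta/4$ on the ball of radius $\max\{2C_0,3\sqrt\delta/a_*\}$. By (3.5), each $(\zeta/2)$-minimizer $h$ of $f^\xi$ is then a $\zeta$-minimizer of $f$. So $\Gamma(h)>\Sigma_\nu(a_*)-\eta$.

Let $S$ index the $K$ largest entries of $\xi+h$ in magnitude, and put $j=|T\setminus S|$. Then
$$jM\le\sigma_K(\xi+h)+\|h_T\|_1\le\|h\|_1\le2C_0N .$$
For large $M$ it follows that
$$\sigma_K(\xi+h)\ge\sigma_{K-k+j}(h_{T^c})\ge N\Gamma(h)-\sqrt j\,\|h\|_2\ge N(\Sigma_\nu(a_*)-2\eta)>N/c .$$

Thus every feasible $x$ with $J(x,\epsilon_0)<J(x^{\epsilon_0},\epsilon_0)+\zeta N\epsilon_0/2$ has $c\,\sigma_K(x)>N\epsilon_0$. If $x^1$ lies in this sublevel set, then by descent all later iterates lie in it and $\epsilon_n$ never changes. The set of such $x^0$ is open and contains $x^{\epsilon_0}$. Finally, $\|x^n-x^*\|_1\ge\sigma_K(x^n)$.

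(2) Take $h=z$ in (3.3). Since $t\rho'(t)\ge|t|-1$,
$$-\sum_{i\in T}z_i\ge\Lambda(a)\big(\|z_{T^c}\|_1-N\big).$$
Here $\Lambda(a)>\lambda(0)>1$. By Lemma 3.2, $\|z_{T^c}\|_1/N\to\Sigma_\kappa(a)$ in probability, and this limit is large when $a$ is small. So whp the right side exceeds $\|z_{T^c}\|_1$, and $x^0=x^*+tz$ has $\|x^0\|_1<\|x^*\|_1$ for small $t>0$. For small $\epsilon_0$, all iterates then satisfy $\|x^n\|_1\le J(x^0,\epsilon_0)<\|x^*\|_1$. ∎

## V. The Rate of Convergence and Failure from Every Initialization

Theorem 4.1 exhibits a trap but does not say that a given run enters it. A run might avoid the trap by lowering $\epsilon_n$ before the iterates have settled. To exclude this, and to find the rate, we study the feedback between $x^n$ and $\epsilon_n$. Throughout this section, $K=k$ and $\rho(t)=\sqrt{1+t^2}$.

### A. The rescaled iteration

In this subsection $\Phi$ is a fixed matrix with $\Phi_T$ injective. A null vector is then determined by its restriction to $T^c$. Let $\mathcal N$ be the space of these restrictions. Operations on vectors are componentwise, and $\langle u\rangle$ is the average of $u$ over $T^c$. Set
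$$L=\frac N{c(N-k)},\qquad\ell(h)=-\frac1{N-k}\sum_{i\in T}h_i,$$
$$A(h)=\langle|h|\rangle,\quad R(h)=\langle\rho(h)\rangle,\quad p(h)=\langle1/\rho(h)\rangle,\quad\psi=R-A,\quad F=R-\ell .$$
Both $p$ and $\psi$ take values in $(0,1]$.

Suppose $\ell\ne0$. An *orbit* is a sequence $h^n\in\mathcal N$ with $A(h^0)=L$, generated by solving for $u^n\in\mathcal N$ in
$$\langle u^nv/\rho(h^n)\rangle=\ell(v)\ \ \forall v\in\mathcal N,\qquad\mu_n=\min\{1,A(u^n)/L\},\qquad h^{n+1}=u^n/\mu_n. \tag{5.1}$$

To see where this comes from, consider an infinite run converging to $x^*$. Then $\epsilon_n\to0$, and eventually $\sigma_k(x^n)=\|x^n_{T^c}\|_1$. Also $w_i^nx_i^{n+1}\to1$ for $i\in T$. By the optimality conditions of Step 2, the variables $x^n_{T^c}/\epsilon_n$ and $\epsilon_{n+1}/\epsilon_n$ eventually obey the recursion (5.1) for $h^n$ and $\mu_n$, with $\ell$ replaced by linear functionals that tend to $\ell$.

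We compare orbits with a reference point. Assume that $M\ge2$, $z\in\mathcal N$, $\lambda\in[1/M,M]$ and $0<\omega\le L^{-2}$ satisfy
$$\begin{gathered}\lambda\langle\rho'(z)v\rangle=\ell(v)\ \ \forall v\in\mathcal N,\\ A(z)\ge L/2,\qquad\langle z^2\rangle\le M^2L^2,\qquad\big\langle(|z|-L^{3/2})_+^2\big\rangle\le\omega^2.\end{gathered} \tag{5.2}$$
Then $|\ell|\le\lambda A$ on $\mathcal N$, and $\ell(z)=\lambda(R(z)-p(z))\ge\lambda(A(z)-1)$. In Lemmas 5.1–5.3 we assume (5.2) and that $L$ is sufficiently large in terms of $M$. Constants $C$ depend only on $M$.

Along an orbit write $A_n=A(h^n)$ and $\Delta A=A_{n+1}-A_n$, and similarly for the other functions. Thus $A_{n+1}\ge L$, with equality if $\mu_n<1$. With $h=h^n$ and $h'=h^{n+1}$, define
$$S_n=\Big\langle\frac{h'^2}{\rho(h)}\Big\rangle,\qquad D_n=\Big\langle\frac{(h'-h)^2+(\rho(h')-\rho(h))^2}{2\rho(h)}\Big\rangle .$$
Testing (5.1) with $v=h'$ and $v=h'-h$, and using $\rho(t)^2=1+t^2$, gives
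$$\ell_{n+1}=\mu_nS_n,\qquad\Delta\ell=\mu_n(\Delta R+D_n). \tag{5.3}$$
Since $\rho$ is 1-Lipschitz, $\langle(\rho(h')-\rho(h))^2/\rho(h)\rangle=\vartheta_nD_n$ with $\vartheta_n\in[0,1]$. Hence
$$S_n=R_{n+1}+\Delta R-p_n+\vartheta_nD_n,\qquad|\Delta R|\le\sqrt{R_nD_n},\qquad|\Delta p|\le\sqrt{D_n}. \tag{5.4}$$

**Lemma 5.1 (Two energy inequalities).** *Let $W=\ell-A+L$. Then*
$$\Delta W\ge\mu_n(\Delta\psi+D_n),\qquad|\Delta\psi|\le\sqrt{2D_n}. \tag{5.5}$$
*Moreover, there is a continuous function $\Omega$ on $\mathcal N$, bounded below, such that*
$$\langle\rho'(h')(h'-z)\rangle\le\frac{\ell_{n+1}-\ell(z)}{\mu_n}+2L^{3/2}D_n+\omega^2-\Delta\Omega. \tag{5.6}$$

*Proof.* By (5.3), $\Delta W=\mu_n(\Delta\psi+D_n)-(1-\mu_n)\Delta A$, and $(1-\mu_n)\Delta A\le0$.

The function $\rho(t)-t$ is convex and decreasing on $[0,\infty)$. So its steepest chord from $t=\sinh s$ ends at $0$, and has slope of magnitude $2/(1+e^s)\le e^{-s/2}\le\rho(t)^{-1/2}$. The Cauchy–Schwarz inequality now gives $|\Delta\psi|\le\sqrt{2D_n}$.

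For (5.6), put $e=h'/\rho(h)-\rho'(h')$. By (5.1), the left side equals $(\ell_{n+1}-\ell(z))/\mu_n-\langle eh'\rangle+\langle ez\rangle$. By (5.4),
$$\langle eh'\rangle=S_n-R_{n+1}+p_{n+1}\ge\Delta R+\Delta p .$$
Let $\Theta(t)=\operatorname{arsinh}t-\rho'(t)$. Componentwise,
$$|e-\Theta(h')+\Theta(h)|=\Big|\int_h^{h'}\Big(\frac1{\rho(h)}-\frac1{\rho(t)}\Big)dt\Big|\le\frac{(h'-h)^2}{2\rho(h)},\qquad|e|\le\frac{|\rho(h')-\rho(h)|}{\rho(h)}.$$
Let $\tilde z$ be $z$ clipped to $[-L^{3/2},L^{3/2}]$. Use the first bound against $\tilde z$ and the second against $z-\tilde z$. This gives
$$\langle ez\rangle\le\langle\tilde z\,(\Theta(h')-\Theta(h))\rangle+L^{3/2}D_n+\omega\sqrt{D_n}.$$
So (5.6) holds with $\Omega(h)=R(h)+p(h)-\langle\tilde z\,\Theta(h)\rangle$. This function is bounded below because $\Theta$ grows logarithmically. ∎

For any constant $\mu$, (5.5) implies
$$\tfrac12\mu_nD_n\le\Delta(W-\mu\psi)+(\mu_n-\mu)^2/\mu_n. \tag{5.7}$$
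Thus fluctuations of $\mu_n$ control the motion $D_n$, and by (5.6) the motion controls the distance to $z$. The distance in turn controls the fluctuations, with a gain of $L^{-2}$ that outweighs the factor $L^{3/2}$. To close this loop we need an a priori bound.

**Lemma 5.2 (An a priori bound).** *Let $q_n=W_n/(L+\psi_n)$ and $n_1=(M+1)L^3$. On every orbit, for $n>n_1$, both $q_n$ and $\mu_n$ are at least $\min\{1,\lambda\}-C/L$.*

*Proof.* Note that $q_n=1-F_n/(L+\psi_n)$, and that $q_n=\ell_n/R_n$ when $A_n=L$.

First let $\mu_n=1$. We claim that $F_{n+1}\le2$, so that $q_{n+1}\ge1-2/L$. If $A_n=L$, then $S_n\ge A_{n+1}^2/R_n$ and $A_{n+1}\ge L$ give
$$F_{n+1}\le1+A_{n+1}-A_{n+1}^2/(L+1)\le2 .$$
If $A_n>L$, then $\mu_{n-1}=1$ and $F_{n+1}=F_n-D_n$, so the claim follows by induction.

Now let $\mu_n<1$. Then $\Delta R\le1$, and $(\Delta R)^2\le(L+1+|\Delta R|)D_n$ gives $|\Delta R|\le D_n+\sqrt{2LD_n}$. Since $q_{n+1}=\mu_nS_n/R_{n+1}$, (5.4) yields
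$$|\mu_n-q_{n+1}|\le\mu_n\big(1+D_n+\sqrt{2LD_n}\big)/L. \tag{5.8}$$
By (5.5), (5.8) and $|\Delta\psi|\le\min\{1,\sqrt{2D_n}\}$,
$$(L+\psi_n)\Delta q=\Delta W-q_{n+1}\Delta\psi\ge\mu_nD_n+(\mu_n-q_{n+1})\Delta\psi\ge\tfrac12\mu_nD_n-2L^{-2}. \tag{5.9}$$

Testing (5.1) with $v=z$ gives
$$\lambda(A(z)-1)\le\mu_n\langle h'z/\rho(h)\rangle\le\mu_n\big(A(z)+ML\sqrt{2D_n}\big).$$
Hence $\lambda-\mu_n\le C/L+C\sqrt{\mu_nD_n}$. With (5.8), this shows that there is $C_2\ge2$, depending only on $M$, such that $\mu_nD_n<8L^{-2}$ implies $q_{n+1}\ge\lambda-C_2/L$.

Suppose that $q_{n+1}<\min\{1,\lambda\}-C_2/L$. By the above, $\mu_n<1$ and $\mu_nD_n\ge8L^{-2}$. So (5.9) gives $q_n\le q_{n+1}-L^{-3}$. Repeating this backwards and using $q_0\ge-M$, we get $n+1\le n_1$. This proves the bound on $q_n$.

Finally, if $\mu_n<1$, then (5.3)–(5.5) give
$$W_n+\mu_n(D_n-1)\le W_{n+1}=\mu_nS_n\le\mu_n(L+2+D_n).$$
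So $\mu_n\ge W_n/(L+3)$, which proves the bound on $\mu_n$. ∎

**Lemma 5.3 (Behavior of convergent runs).**

1. *Suppose $\lambda(1+1/L)<1$ and $|A(z)-L|\le\omega$. For every infinite run of Algorithm 1 converging to $x^*$, all limit points of $n^{-1}\log\|x^n-x^*\|_2$ lie within $\omega$ of $\log\lambda$.*
2. *Suppose $\lambda\ge1$ and $A(z)\ge(1+1/M)L$. Then no infinite run of Algorithm 1 converges to $x^*$.*

*Proof.* A bar denotes the average over $t$ consecutive steps of an orbit, starting at the first $n>n_1$. The symbol $o(1)$ refers to $t\to\infty$.

*Part (1).* If $A_n=L$, then $A(u^n)^2\le R_n\ell(u^n)\le\lambda(L+1)A(u^n)$, so $\mu_n\le\lambda(1+1/L)<1$. Hence orbits remain in the compact set $\{A=L\}$, and all $o(1)$ terms below are uniform over orbits. For $n>n_1$, Lemma 5.2 and $\ell_n\le\lambda L$ give $|\ell_n-\lambda L|\le C$. Then (5.5) gives $D_n\le C$.

Let $U_n=\langle(\rho'(h')-\rho'(z))(h'-z)\rangle$. The squared derivatives of $\rho(s)-|s|$ and of $1/\rho(s)$ are at most $\rho''(s)$. By the Cauchy–Schwarz inequality,
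$$|\psi_{n+1}-\psi(z)|\le\sqrt{U_n},\qquad|p_{n+1}-p(z)|\le\sqrt{U_n}.$$
Put $X=(\ell_{n+1}-\ell(z))/\lambda$ and $Y=S_n-\ell(z)/\lambda$. By (5.4) and $\Delta R=\Delta\psi$, we have $Y^2\le C(U_n+D_n+\omega^2)$. By convexity, $X=R_{n+1}-R(z)-V$ with $0\le V\le U_n$. Since $|X|\le C$, also $V\le C$, and so $X^2\le C(U_n+\omega^2)$.

Now $1/\mu_n-1/\lambda=(Y-X)/\ell_{n+1}$. Therefore
$$(\mu_n-\lambda)^2\le\frac C{L^2}(U_n+D_n+\omega^2),\qquad\Big(\frac1{\mu_n}-\frac1\lambda\Big)(\ell_{n+1}-\ell(z))\le\frac CL(U_n+D_n+\omega^2). \tag{5.10}$$
Averaging (5.7) with $\mu=\lambda$ gives $\bar D\le CL^{-2}(\bar U+\omega^2)+o(1)$. Subtract $\langle\rho'(z)(h'-z)\rangle=X$ from (5.6) and average. This gives
$$\bar U\le CL^{-1/2}\bar U+C\omega^2+o(1).$$
So $\bar U\le C\omega^2+o(1)$. By (5.10), the average of $(\mu_n-\lambda)^2$ is at most $C\omega^2/L^2+o(1)$. We can thus fix $t$ so that, on every orbit, the average of $\log\mu_n$ is within $\omega/2$ of $\log\lambda$.

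Now take an infinite run converging to $x^*$. Its rescaled iterates lie in $\{A=L\}$ after each late decrease of $\epsilon_n$. Since the bound $\mu_n<1$ is uniform on this set, they eventually remain there. Hence $\|x^n-x^*\|_2/\epsilon_n$ stays between two positive constants. By uniform continuity, late segments of fixed length are arbitrarily close to orbits. So the average of $\log(\epsilon_{n+1}/\epsilon_n)$ over any sufficiently late window of length $t$ is within $\omega$ of $\log\lambda$. This proves (1).

*Part (2).* Let $F_L=\min\{F(h):h\in\mathcal N,\ A(h)\le L\}$. We first show that
$$F_L-F(z)>\omega^2. \tag{5.11}$$
Let $A(h)\le L$ and $V=R(h)-R(z)-\langle\rho'(z)(h-z)\rangle$. Since $R(z)\ge L+1\ge R(h)$,
$$F(h)-F(z)=\lambda V+(\lambda-1)(R(z)-R(h))\ge V .$$
Also $V\ge\langle(|z|-|h|)_+^2/(2\rho(z)^3)\rangle$, because $\rho''=\rho^{-3}$. Splitting the coordinates at $|z|=2L^{3/2}$ gives
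$$L/M\le\langle(|z|-|h|)_+\rangle\le CL^{9/4}\sqrt V+2\omega .$$
So $V\ge L^{-5/2}/C>\omega^2$, which proves (5.11).

Next we show that every orbit reaches $\{F<F_L\}$. Suppose instead that $F_n\ge F_L$ for all $n$. If $\mu_n<1$, then $\ell(z)-\ell_{n+1}\ge\lambda(A(z)-1-L)\ge L/(2M)$. By convexity and (5.6),
$$F_{n+1}-F(z)\le-\frac L{2M}(1-\mu_n)+2L^{3/2}D_n+\omega^2-\Delta\Omega. \tag{5.12}$$
Since $W-\psi=L-F$ is bounded above on this orbit, (5.7) with $\mu=1$ and Lemma 5.2 give $\bar D\le(C/L)\,\overline{(1-\mu_n)}+o(1)$. In the average of (5.12), the first term on the right therefore absorbs the second. Letting $t\to\infty$ gives $F_L-F(z)\le\omega^2$, contradicting (5.11).

Finally, suppose that an infinite run converges to $x^*$. Its rescaled iterates lie in $\{A=L\}$ infinitely often, so they have an accumulation point there. The orbit of this point reaches $\{F<F_L\}$ in finitely many steps. By continuity, $\liminf F(x^n_{T^c}/\epsilon_n)<F_L$. For feasible $x$,
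$$J(x,\epsilon)-\|x^*\|_1\ge(N-k)\,\epsilon\,F(x_{T^c}/\epsilon), \tag{5.13}$$
and the two sides differ by $O(\epsilon^2)$ near $x^*$. So there are arbitrarily large $n$ with
$$J(x^n,\epsilon_n)-\|x^*\|_1<(N-k)\epsilon_nF_L .$$
By descent, the same inequality holds with $x^{n+1}$ in place of $x^n$. Then (5.13) gives $A(x^{n+1}_{T^c}/\epsilon_n)>L$, and so $\epsilon_{n+1}=\epsilon_n$. By induction $\epsilon_n$ is eventually constant, contradicting $\epsilon_n\to0$. ∎

### B. Random matrices

**Theorem 5.4 (Rate and failure for all initializations).** *Fix $\kappa,\theta\in(0,1)$ and a compact interval $\mathcal I\subset(\kappa,1)$. There are $c_0,\alpha>0$ with the following property. Let Assumption 3.1 hold with $K=k$ and $\delta\in\mathcal I$, let $\rho(t)=\sqrt{1+t^2}$, and let $0<c\le c_0$.*

1. *If $(1+c)\lambda(c)<1$, then whp every infinite run of Algorithm 1 converges to $x^*$, and all limit points of $n^{-1}\log\|x^n-x^*\|_2$ lie within $e^{-\alpha/c}$ of $\log\lambda(c)$.*
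2. *If $\delta\le\delta_{DT}$, or if $\delta>\delta_{DT}$ and $\theta c\ge c_*$, then whp no infinite run of Algorithm 1 converges to $x^*$.*

*If $\kappa+\delta<1$, then for large $N$, almost surely every run is infinite.*

*Proof.* Put $c'=c$ in case (1) and $c'=\theta c$ in case (2). In case (2) the hypothesis says that $\lambda(c')\ge1$. Let $z$ be the restriction to $T^c$ of a minimizer of the linear objective with parameter $a=a_{c'}$. By (3.3), the first condition in (5.2) holds with $\lambda=\lambda(c')$. For $c\le1$ this number lies in $[\lambda(0),\lambda(1)]$, so it is bounded above and away from zero uniformly on $\mathcal I$.

Let $H=H_{a,b(a)}$ and $L_\infty=\lim L=1/(c(1-\kappa))$. By Lemma 3.2, in probability,
$$A(z)\to\mathbb E|H|=\frac c{c'}L_\infty,\qquad\langle z^2\rangle\to\mathbb EH^2,\qquad\big\langle(|z|-L^{3/2})_+^2\big\rangle\to\mathbb E(|H|-L_\infty^{3/2})_+^2 .$$
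Since $|P|\le|Z|$, we have $\delta'^2=(\mathbb E[PZ])^2\le\mathbb E|P|\,\mathbb E|Z|^3\le2a\,\mathbb E|H|$. Therefore
$$|H|\le|Z|/a\le2L_\infty|Z|/(\theta\delta'^2).$$

By the Gaussian tail bound, there are $M$, $\alpha$ and $c_0$, depending only on $\kappa$, $\theta$ and $\mathcal I$, such that for $c\le c_0$, whp (5.2) holds with $\omega=e^{-\alpha/c}$. We take $M$ with $1+1/M<1/\theta$. Since $1/L<c$, the hypotheses of the corresponding part of Lemma 5.3 also hold whp. That lemma and Theorem 3.6 prove (1) and (2).

A run can stop only at $x^{n+1}=x^*$. In that case $(w_i^nx_i^*)_i$ is a nonzero vector in the row space of $\Phi$ that vanishes on $T^c$. If $N-k\ge m$, almost surely no such vector exists. ∎

In particular, suppose that $\kappa+\delta_{DT}(\kappa)<1$, as holds for all small $\kappa$. By Lemma 2.2 and Theorems 3.6 and 5.4, for every sufficiently small $c$ there is an open interval of $\delta$ on which, whp, DDFG-IRLS recovers $x^*$ from every initialization and Algorithm 1 with $K=k$ recovers it from none.

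## VI. Numerical Examples

The values below are approximate evaluations of our formulas. They are not simulations and play no role in the proofs.

### A. The size of the loss

For Huber weights and $K=k$, (2.3) can be written in closed form. Put $t=a_*+b(a_*)$ and $\Pi=\mathbb P(|Z|\le t)$. Then
$$1-\delta=\frac{(1-\kappa)^2\Pi^2}{\kappa t^2+(1-\kappa)\mathbb E\min(Z^2,t^2)},\qquad a_*=t\Big(1-\frac{1-\delta}{(1-\kappa)\Pi}\Big),$$
$$\frac1{c_*}=(1-\kappa)\Big(\frac{\mathbb E\min(|Z|,t)}t+\frac{\mathbb E(|Z|-t)_+}{a_*}\Big).$$

At $\kappa=0.2$ we have $\delta_{DT}\approx0.511$. The value $c=1$ of [3] is critical at $\delta\approx0.518$. The value $c=0.09$ recommended in [1], used with these weights, is critical within about $10^{-4}$ of $\delta_{DT}$. A loss this small would be invisible at $N=500$, the dimension of the random experiments in [1].

### B. The rate

The main experiment in [3] has $N=8000$, $k=200$ and $m=1475$, and reports a contraction factor of about $0.7$. Formula (2.2) gives $\lambda(0)\approx0.69$. That experiment uses Huber weights and $c=1$, so it lies outside Theorem 5.4.

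## VII. Discussion

For random measurements in the proportional regime, global convergence of IRLS under rule (1.2) is decided by one explicit constant, whatever the signal amplitudes. For $\nu<\delta$ and large initial smoothing, a dimension-free linear rate holds throughout the region $c<c_*$.

The comparison made in [1] is reversed in this setting. With $K=k$ and $c<1-\gamma$, rule (1.2) is the safer rule under the NSP. On random problems it is rule (1.1) that reaches the Donoho–Tanner threshold, while rule (1.2) with $K=k$ and any fixed $c$ falls short. Taking $K=m-1$ and $c\le1$ removes this loss and requires neither the sparsity nor an NSP constant.

Some questions remain open. We prove no rate for $K=m-1$ or for DDFG-IRLS. For general $c$ and $K$, and for Huber weights, we prove failure only from suitable initializations with small $\epsilon_0$. Theorem 5.4 removes this restriction for $K=k$, the weights of [1], and $c$ below a constant that we have not computed. We expect $\lambda(c)$ to be the exact limiting rate for $K=k$ and all $c<\min\{1,c_*\}$.
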